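\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\bj}{\mathbf j}
\newcommand{\bc}{\mathbf c}
\newcommand{\bs}{\mathbf s}

\begin{document}

\begin{frontmatter}

\title{Quantum key distribution with long source memory using an operator boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a security proof of quantum key distribution that needs no finite correlation length of the light source.
It rests on an entropy inequality that holds for every joint state of the rounds.
As in Kato's concentration inequality, a prediction serves only to choose a boundary value, which here is a sum of one-round observables of the source.
It follows that every ergodic source attains the key rate of the memoryless source with the same one-round marginal, in any finite-dimensional protocol with memoryless measurements.
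We prove the same for every source in which the influence $\xi_l$ of a setting on the pulse $l$ rounds later is summable.
This answers an open question on slowly decaying correlations.
For $\xi_l\propto l^{-\gamma}$, the key lost in $n$ rounds is $O(\sqrt n)$ if $\gamma>2$, as it is without memory.
If $1<\gamma<2$, the optimal order of the loss is $n^{1-(\gamma-1)^2/\gamma}$.
If $\gamma\le 1$, almost all the settings can leak.
\end{abstract}

\end{frontmatter}

\section{Introduction}
A security proof of quantum key distribution (QKD) has to turn a statement about one round into a statement about $n$ rounds that an adversary has correlated at will.
Kato~\cite{K20} pointed out that the statistical premises of the usual sharp concentration inequalities cannot be checked in physical problems.
He removed them by letting the boundary value depend on the observed sum, so that a prediction only selects the inequality to be used.
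His bound is now a standard tool for dealing with the untrusted channel~\cite{CL21,MZTC26}.

A premise of the same kind remains on the side of the source.
Alice's preparation is described by a state of registers $A_1,\dots,A_n$ that stay with her, and most proofs assume that this state is a product.
A modulator of finite bandwidth violates the assumption, because each setting leaves a trace in later pulses.
The available general methods fall into two types.

Methods of the first type bound the entropy of the raw key directly~\cite{FKRV25,AT25}.
They reach the optimal rate and lose only $O(\sqrt n)$ of the key.
They are stated for a product state of $A_1,\dots,A_n$.

Methods of the second type restore the product structure.
If the correlations have length $l_c$, the rounds are split into $l_c+1$ interleaved groups, and each group is analyzed with the other settings fixed~\cite{P20,CPTC26,TA26}.
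The finite-size loss then grows with $l_c$, however weak the correlations are.
Correlations of infinite range must first be truncated~\cite{P25}, which requires fast decay.
Curr\'as-Lorenzo, Pereira, Tamaki and Curty~\cite{CPTC26} leave open whether secure key distribution is possible at all when the decay is slow.

We apply Kato's idea to the source.
We replace the product premise by a boundary value $K=T_1+\dots+T_n$, where $T$ is an observable of one register $A$, chosen according to a prediction.
The resulting inequality holds for every state, and the source enters only through the distribution of the real random variable $K$.
A law of large numbers for $K$ gives the memoryless key rate.
We then bound the variance of $K$ for sources with memory of unlimited range.
This shows that summability of the influences is the threshold for security.
For power laws between the threshold and the $\sqrt n$ regime, we determine the order of the finite-size loss by giving an attack that matches the security proof.

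Section~\ref{sec:main} states the results, and Section~\ref{sec:keys} explains the ideas behind them.
Sections~\ref{sec:p1}--\ref{sec:p3} contain the proofs.
Section~\ref{sec:comp} compares the results with earlier ones, and Section~\ref{sec:disc} describes what is left open.

\section{Main results}
\label{sec:main}
All systems are finite dimensional, and entropies and key lengths are in nats.
The letters $\kappa,\kappa_0,\kappa_1$ denote positive constants.

One round of a protocol is a measurement $\{M_{s,c}\}$ on Alice's and Bob's systems $AB$, with finitely many outcomes.
Here $s$ is the raw key symbol and $c$ is the public announcement.
The measurement is applied to every pair $A_mB_m$ of a state $\rho$ on $A^nB^nE$, where $E$ belongs to Eve.
For a string of announcements $\bc$, let
\[
\rho^{\bc}:=\sum_{\bs}|\bs\rangle\langle\bs|\otimes
\tr_{A^nB^n}\Big[\Big(\bigotimes_{m}M_{s_m,c_m}\Big)\rho\Big].
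\]
The raw key is mapped to $e^{\ell(\bc)}$ values by a public hash function $h$ with uniform and pairwise independent values.
The value $\ell(\bc)=0$ means that the protocol aborts, and ``a key of length $y$'' means $\ell(\bc)\le\max\{y,0\}$.
The secrecy parameter is
\begin{equation}
\label{eq:sec}
\mathcal D(\rho):=\frac12\sum_{\bc}\E_h\big\|h(\rho^{\bc})-e^{-\ell(\bc)}I\otimes\rho^{\bc}_E\big\|_1 .
\end{equation}
It satisfies $|\mathcal D(\rho)-\mathcal D(\rho')|\le\|\rho-\rho'\|_1$.
The cost of error correction is subtracted in the usual way, and we omit it.

For $0<\beta\le1/2$ and a positive operator $\omega$ on $SE$, put
\[
N(\omega):=\inf_{\varphi}\big\|\varphi^{-\beta/2}\,\omega\,\varphi^{-\beta/2}\big\|_{1/(1-\beta)},
\]
where $\varphi$ runs over the invertible states of $E$.
For a state, $N=e^{-\beta H_\alpha^\uparrow(S|E)}$, where $H_\alpha^\uparrow$ is the sandwiched R\'enyi entropy of order $\alpha=1/(1-\beta)$.

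The basic inequality is a consequence of a known additivity theorem.
It assumes nothing about the $n$-round state.

\begin{theorem}
\label{th:main}
Let $f$ be a real function of $c$, and let $T$ be a Hermitian operator on $A$.
Suppose that every one-round state $\rho$ on $ABE$ satisfies
\begin{equation}
\label{eq:one}
\sum_c e^{\beta f(c)}N(\rho^c)\le\tr[\rho\,e^{\beta T}].
\end{equation}
Put $F(\bc):=\sum_m f(c_m)$ and $K:=\sum_m T_m$, where $T_m$ is $T$ acting on $A_m$.
Then every $n$-round state satisfies
\begin{equation}
\label{eq:main}
\sum_{\bc}e^{\beta F(\bc)}N(\rho^{\bc})\le\tr[\rho\,e^{\beta K}].
\end{equation}
For any real $x$, a key of length $F(\bc)-x$ has $\mathcal D(\rho)\le\tr[\rho\,e^{\beta(K-x)}]$.
\end{theorem}

We regard $K$ as a random variable whose distribution is given by the marginal of $\rho$ on $A^n$.
In a prepare-and-measure protocol, Eve cannot change this marginal.

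For a one-round state, let $q_\rho$ be the distribution of $c$.
We call $(f,T)$ a \emph{certificate} if
\begin{equation}
\label{eq:cert}
\sum_c q_\rho(c)f(c)-\tr[\rho\,T]\le H(S|CE)_\rho
\end{equation}
for every one-round state.
The rate of a memoryless source with marginal $\sigma$ and statistics $q$ is
\[
R(\sigma,q):=\min\{H(S|CE)_\rho:\ \rho_A=\sigma,\ q_\rho=q\},
\]
with $R=\infty$ if there is no such state.
When $E$ purifies $AB$, the entropy is a continuous convex function of $\rho_{AB}$.
Hence $R$ is convex and lower semicontinuous, and convex duality gives
\begin{equation}
\label{eq:dual}
R(\sigma,q)=\sup_{\text{certificates}}\Big(\sum_c q(c)f(c)-\tr[\sigma T]\Big).
\end{equation}
A prediction of $(\sigma,q)$ is used only to choose the certificate.

\begin{corollary}
\label{co:tail}
For every certificate there is a constant $\kappa_0$, depending only on $f$ and $|S|$, with the following property.
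For all $n$, $0<r\le n$, real $x$ and every state $\rho$, a key of length $F(\bc)-x-\kappa_0\sqrt{nr}$ has
\[
\mathcal D(\rho)\le e^{-r}+2\sqrt{P(K>x)}.
\]
\end{corollary}

Let $\bar\sigma:=n^{-1}\sum_m\rho_{A_m}$ be the mean marginal of a source.
We call a sequence of sources, one for each $n$, \emph{stable} if $K/n-\tr[\bar\sigma T]\to0$ in probability for every $T$.
By the mean ergodic theorem, the restrictions of any translation-invariant ergodic state are stable.

\begin{corollary}
\label{co:rate}
Consider a stable sequence of sources whose mean marginals lie in a compact convex set $\mathcal S$.
Let $R_0<\min_{\sigma\in\mathcal S}R(\sigma,q)$.
Then there is a rule for the key length, depending only on the protocol, $\mathcal S$, $q$ and $R_0$, for which $\mathcal D\to0$ uniformly over all attacks.
For large $n$, the length is at least $nR_0$ whenever the frequencies of $\bc$ lie in a fixed neighborhood of $q$.
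\end{corollary}

Indeed, (\ref{eq:dual}) and the minimax theorem give a certificate and a $\delta>0$ with
$\sum_cq(c)f(c)-\max_{\mathcal S}\tr[\sigma T]>R_0+3\delta$.
Corollary~\ref{co:tail} then applies with $x=n(\max_{\mathcal S}\tr[\sigma T]+\delta)$ and $r=\sqrt n$.
No larger rate holds for all stable sources, since memoryless sources are among them.

We next describe sources with memory.
Alice draws the settings $\bj=(j_1,\dots,j_n)$ independently from a finite set $J$, with probabilities $p_a>0$.
Her source is equivalent to the state
\begin{equation}
\label{eq:source}
\Psi=\sum_{\bj}\sqrt{p(\bj)}\,|\bj\rangle\otimes\Psi(\bj),\qquad
\Psi(\bj)=\bigotimes_{k=1}^n\psi_k(\bj).
\end{equation}
The unit vector $\psi_k(\bj)$ depends on $j_1,\dots,j_k$.
It describes the $k$-th pulse together with a shield system $A'_k$ that stays with Alice, so the pulses may be mixed.
Thus $A=\mathbb C^J\otimes A'$.
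The measurement has the form $M_{s,c}=\sum_a|a\rangle\langle a|\otimes I_{A'}\otimes M^a_{s,c}$, and an attack is any channel from the $n$ pulses to $B^nE$.
Given numbers $\xi_l\in[0,1]$, we assume the following.
\begin{itemize}
\item[(M1)] $\langle\psi_k(\bj),\psi_k(\bj')\rangle$ is real whenever $j_k=j'_k$.
\item[(M2)] $\langle\psi_k(\bj),\psi_k(\bj')\rangle\ge1-\xi_l$ whenever $\bj$ and $\bj'$ differ only at position $k-l$, where $l\ge1$.
\end{itemize}
The dependence on the past settings is otherwise arbitrary.

The usual assumption is the fidelity bound $|\langle\psi_k(\bj),\psi_k(\bj')\rangle|^2\ge1-\xi_l$, and it reduces to this model as follows.
Let $\phi_a$ be the ideal states, and choose unitaries with $V_a|0\rangle=\phi_a$.
Give Eve, in addition to the $k$-th pulse, the complex conjugate of $V_{j_k}^\dagger\psi_k(\bj)$.
She can discard it, so security of the new source implies security of the old one.
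For $j_k=j_k'$, the new overlap is $|\langle\psi_k(\bj),\psi_k(\bj')\rangle|^2$, which satisfies (M1) and (M2).
The overlap of the new state with $\phi_{j_k}\otimes|0\rangle$ is $|\langle\phi_{j_k},\psi_k(\bj)\rangle|^2$, so nearly ideal pulses stay nearly ideal.

Define
\[
\tau(L):=\sum_{l\ge L}\xi_l,\qquad
\eta(L):=\sqrt{\tau(L)}+\sum_{l\ge1}\min\big\{\xi_l,\sqrt{\xi_l\,\tau(L)}\big\},
\]
\[
\Xi_n:=\sum_{L\in\{1,2,4,\dots\},\ L<n}\sqrt L\,\eta(L).
\]
Write $T=\sum_{b,a}|b\rangle\langle a|\otimes T_{ba}$ and put
$\theta:=\max_b\sum_a\sqrt{p_a/p_b}\,\|T_{ba}\|$.
The Schur test gives $\|T\|\le\theta$.

\begin{theorem}
\label{th:var}
Every source satisfying (M1) and (M2) with $\sum_l\xi_l<\infty$ has
\begin{equation}
\label{eq:var}
\Var K\le\sum_{i=1}^n\Var T_i+n\theta^2\big(27\,\Xi_n+146\,\Xi_n^2\big).
\end{equation}
\end{theorem}

\begin{corollary}
\label{co:threshold}
If $\sum_l\xi_l<\infty$, every sequence of sources satisfying (M1) and (M2) is stable, and Corollary~\ref{co:rate} applies to it.
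If $\xi_l$ is nonincreasing and $\sum_l\xi_l=\infty$, any memoryless source can be given a side channel, consistent with (M1) and (M2), from which Eve learns all but $o(n)$ settings on average without disturbing the signals.
\end{corollary}

For the first claim, dominated convergence gives $\eta(L)\to0$.
Hence $\Xi_n=o(\sqrt n)$ and $\Var K=o(n^2)$.
For the second, attach to the $k$-th pulse the state
$\sum_{d=0}^{k-1}\sqrt{\pi_d}\,|d;j_{k-d},\dots,j_{k-1}\rangle$,
where $\pi$ is the distribution with $\sum_{d\ge l}\pi_d=\xi_l$ for $1\le l<k$.
A change at lag $l$ gives the overlap $1-\xi_l$.
When Eve measures these states, she misses $j_i$ with probability $\prod_{l\le n-i}(1-\xi_l)$, which tends to $0$ as $n-i\to\infty$.

In the summable case, the rate is positive for weak memory.
If $\sum_l\xi_l$ and $\max_k\E\|\psi_k(\bj)-\phi_{j_k}\|^2$ are small, then $\bar\sigma$ is close to the ideal marginal $\sigma_0$, by (\ref{eq:m}) below.
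Lower semicontinuity then keeps $R$ positive if $R(\sigma_0,q)>0$.

For fast decay we can compare directly with the memoryless key length, including its dependence on the secrecy parameter.

\begin{corollary}
\label{co:finite}
Assume (\ref{eq:one}), (M1) and (M2).
Let $0<\epsilon<1$, and let $L\ge1$ be an integer with $\tau(L)\le\epsilon^2/(8n^3)$ and $\beta\theta L\le1/50$.
Then, for a universal constant $\kappa$, a key of length
\begin{multline}
\label{eq:finite}
F(\bc)-\frac n\beta\log\tr[\bar\sigma e^{\beta T}]-\frac1\beta\log\frac1\epsilon\\
-\kappa\Big(n\beta\theta^2\,\Xi_n(1+\Xi_n)+n\beta^2\theta^3L^2+\theta\Big)
\end{multline}
has $\mathcal D\le2\epsilon$ under every attack.
\end{corollary}

The first line of (\ref{eq:finite}) is the length that Theorem~\ref{th:main} gives for the memoryless source $\bar\sigma^{\otimes n}$.
Suppose that $\xi_l\le\xi_1e^{-\lambda(l-1)}$ for a fixed $\lambda>0$.
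Then $\Xi_n=O(\sqrt{\xi_1})$, and we can take $L=O(\log(n/\epsilon))$.
With $r=\log(1/\epsilon)$, the usual choice $\beta\asymp\sqrt{r/n}$ and bounded $\theta$, the second line is $O(\sqrt{\xi_1nr}+rL^2+1)$.
The cutoff $L$ therefore does not appear in the term of order $\sqrt n$.

Finally, we determine the cost of slow decay.
Fix $\sigma$, $q$ and $\xi_l=\xi_1l^{-\gamma}$, where $0<\xi_1\le1$ and $\gamma>1$.
Let $\ell_n^*(\epsilon)$ be the largest $\ell$ for which there are
\begin{itemize}
\item a set of accepted announcements with probability at least $1-\epsilon$ under $q^{\otimes n}$, and
\item a map from $(\bs,\bc)$ to $e^\ell$ values, which may use public randomness,
\end{itemize}
such that $\mathcal D\le\epsilon$ for every attack and every source satisfying (M1), (M2) and $\bar\sigma=\sigma$.
Here the map replaces the hash function in (\ref{eq:sec}), and it is arbitrary.

\begin{theorem}
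\label{th:power}
Suppose that $(\sigma,q)$ arises from a state of full rank on $AB$.
Put $R:=R(\sigma,q)$ and $\nu:=(\gamma-1)^2/\gamma$.
\begin{itemize}
\item[(i)] For every fixed $\epsilon\in(0,1)$,
\[
\ell^*_n(\epsilon)\ge nR-
\begin{cases}
O(\sqrt n)&\text{if }\gamma>2,\\
O(\sqrt n\log^2n)&\text{if }\gamma=2,\\
O(n^{1-\nu})&\text{if }1<\gamma<2.
\end{cases}
\]
\item[(ii)] Suppose also that $1<\gamma<2$, that $R>0$, that there is no shield, and that $s$ is determined by the setting and $c$.
Then there are $\epsilon_0,\kappa>0$ such that
\[
\ell^*_n(\epsilon)\le nR-\kappa\,n^{1-\nu}
\]
for $\epsilon\le\epsilon_0$ and all large $n$.
\end{itemize}
\end{theorem}

The hypotheses hold, for example, for single-photon BB84 when the ideal state of $AB$ is mixed with a little white noise.

\section{Key ideas}
\label{sec:keys}

\subsection{The first key}
In the proofs for memoryless sources~\cite{FKRV25,AT25}, the constraint on Alice's marginal is handled by a Lagrange multiplier, and its tensor power is evaluated in the state $\sigma^{\otimes n}$.
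We keep this tensor power as an observable, namely $e^{\beta K}$.
It plays the role of the random boundary in~\cite{K20}: a wrong prediction weakens the inequality but does not invalidate it.
The operators $T_m$ commute, so what remains is a question about one classical sum.

\subsection{The second key}
A source with slowly decaying memory may be far in trace distance from its truncations.
We therefore estimate the variance of $K$ in the true state.
For fixed settings the pulses form a product vector, and two changes of settings are correlated only through the pulses that feel both.
Condition (M1) is important here.
A change of one setting moves a later pulse by $O(\sqrt{\xi_l})$, but a real overlap changes only by $\xi_l$.
This is why summability of $\xi_l$, rather than of $\sqrt{\xi_l}$, is enough.

\subsection{The third key}
The worst source uses its memory on two scales.
The fluctuations of $n$ remote settings together can move a pulse by an amplitude of order $\sqrt{n\xi_n}$.
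This amplitude can switch on a leak of the last $L$ settings, provided that $\xi_L$ is of order $n\xi_n$.
Every setting is then exposed by $L$ pulses, so a fraction of order $L\xi_L$ leaks.
For a power law this fraction is $n^{-\nu}$.
If the switch is rarely on, the mean marginal shows only a small part of the leak.
The same mechanism accounts for the minimum in the definition of $\eta$.

\section{Proof of Theorem \ref{th:main}}
\label{sec:p1}
We use four known facts. In the first two, $N$ is evaluated with $CE$ as the conditioning system.
\begin{itemize}
\item[(F1)] If $C$ is classical, then $N(\sum_c|c\rangle\langle c|\otimes\omega^c)=\sum_cN(\omega^c)$~\cite{ML13}.
\item[(F2)] For a channel $\Phi$ from $Q$ to $SC$,
\[
\sup_{\rho_{Q^nE}}N(\Phi^{\otimes n}(\rho))=\Big(\sup_{\rho_{QE}}N(\Phi(\rho))\Big)^n,
\]
where the suprema are over all systems $E$ and all states.
This additivity theorem is due to Van Himbeeck and Brown; proofs and generalizations are in~\cite{FKRV25,AT25}.
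\item[(F3)] If $S$ is classical and is hashed to $e^\ell$ values as in Section~\ref{sec:main}, then
$\frac12\E_h\|h(\omega)-e^{-\ell}I\otimes\omega_E\|_1\le e^{\beta\ell}N(\omega)$~\cite{D23}.
\item[(F4)] There are $\beta_0\in(0,1/2]$ and $\kappa$, depending only on $|S|$, such that every state has $H^\uparrow_\alpha(S|E)\ge H(S|E)-\kappa\beta$ for $\beta\le\beta_0$~\cite[Lemma B.9]{DFR20}.
\end{itemize}

Put
\[
M'_{s,c}:=u\,e^{\beta f(c)}\,e^{-\beta T/2}M_{s,c}\,e^{-\beta T/2},
\]
with $u>0$ so small that $\sum_{s,c}M'_{s,c}\le I$.
Let $\Phi$ be the channel that outputs $(s,c)$ according to $M'$.
On the remaining outcome it outputs $c=\bot$ and an independent uniform $s$ with $D$ values.

Any one-round state $\rho'$ can be written as $e^{\beta T/2}\rho\,e^{\beta T/2}$ with $\rho\ge0$.
Both sides of (\ref{eq:one}) are homogeneous in $\rho$, so (\ref{eq:one}) and (F1) give
\[
N(\Phi(\rho'))\le u\sum_ce^{\beta f(c)}N(\rho^c)+D^{-\beta}\le u+D^{-\beta}.
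\]
Now let $\rho$ be an $n$-round state, and apply (F2) to the normalization of $e^{\beta K/2}\rho\,e^{\beta K/2}$.
Expand the result by (F1) and drop the strings that contain $\bot$.
This gives
\[
u^n\sum_{\bc}e^{\beta F(\bc)}N(\rho^{\bc})\le(u+D^{-\beta})^n\,\tr[\rho\,e^{\beta K}].
\]
Letting $D\to\infty$ proves (\ref{eq:main}).

Terms with $\ell(\bc)=0$ do not contribute to (\ref{eq:sec}).
By (F3), each of the other terms is at most $e^{\beta(F(\bc)-x)}N(\rho^{\bc})$.
The bound on $\mathcal D$ follows from (\ref{eq:main}). \qed

\paragraph{Proof of Corollary \ref{co:tail}}
For a one-round state, let $H_c\in[0,\log|S|]$ be the entropy $H(S|E)$ of the normalized $\rho^c$.
Let $\beta\le\beta_0$.
We apply (F4) and Hoeffding's lemma, then (\ref{eq:cert}), and then Jensen's inequality:
\begin{align*}
\sum_ce^{\beta f(c)}N(\rho^c)
&\le\exp\Big(\beta\sum_cq_\rho(c)\big(f(c)-H_c\big)+\kappa_1\beta^2\Big)\\
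&\le\exp\big(\beta\tr[\rho T]+\kappa_1\beta^2\big)
\le e^{\kappa_1\beta^2}\tr[\rho\,e^{\beta T}].
\end{align*}
Here $\kappa_1$ depends only on $f$ and $|S|$.
Thus (\ref{eq:one}) holds for the pair $(f-\kappa_1\beta,T)$.

Let $\Pi$ be the spectral projection of $K$ onto $(-\infty,x]$.
By homogeneity, Theorem~\ref{th:main} applies to $\Pi\rho\Pi$.
It shows that a key of length $F(\bc)-n\kappa_1\beta-x-r/\beta$ has $\mathcal D(\Pi\rho\Pi)\le e^{-r}$.
The gentle measurement lemma gives $\|\rho-\Pi\rho\Pi\|_1\le2\sqrt{P(K>x)}$.
Taking $\beta=\beta_0\sqrt{r/n}$ finishes the proof. \qed

\section{Proof of Theorem \ref{th:var}}
\label{sec:p2}
In this section, $\E$ and $\|\cdot\|_2$ refer to the random settings.
Let $\bj^{i,a}$ be $\bj$ with its $i$-th entry replaced by $a$.
By (M1) and (M2), for $k>i$,
\begin{equation}
\label{eq:e}
e_{k,i,a}(\bj):=1-\langle\psi_k(\bj),\psi_k(\bj^{i,a})\rangle
=\tfrac12\|\psi_k(\bj)-\psi_k(\bj^{i,a})\|^2\in[0,\xi_{k-i}].
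\end{equation}
Suppose that $\bj'$ is obtained from $\bj$ by resampling a fixed set of positions, none of which lies in $(k-L,k]$.
The Efron--Stein inequality~\cite{ES81}, applied to each coordinate of $\psi_k$, and (\ref{eq:e}) give
\begin{equation}
\label{eq:es}
\E\|\psi_k(\bj)-\psi_k(\bj')\|^2\le2\tau(L).
\end{equation}
This holds conditionally on any values of the positions that are not resampled.

Put $t(b,a):=\sqrt{p_a/p_b}\,T_{ba}$.
Applying $T_i$ to (\ref{eq:source}) replaces $\Psi(\bj)$ by
\[
\sum_at(j_i,a)\,\Psi(\bj^{i,a})=m_i(\bj)\,\Psi(\bj)+w_i(\bj),
\]
where $t(j_i,a)$ acts on $A_i'$, the vector $w_i(\bj)$ is orthogonal to $\Psi(\bj)$, and
\begin{equation}
\label{eq:m}
m_i(\bj)=\sum_a\big\langle\psi_i(\bj),\,t(j_i,a)\,\psi_i(\bj^{i,a})\big\rangle\prod_{k>i}\big(1-e_{k,i,a}(\bj)\big).
\end{equation}
We have $|m_i|\le\theta$ and $\langle\Psi,T_i\Psi\rangle=\E m_i$.
Orthogonality gives
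\begin{equation}
\label{eq:split}
\Var K=\Var\Big(\sum_im_i\Big)+\E\Big\|\sum_iw_i\Big\|^2,
\qquad
\Var T_i=\Var m_i+\E\|w_i\|^2,
\end{equation}
where the variance of a complex variable $m$ is $\E|m-\E m|^2$.
We bound the two parts in turn.

\paragraph{The vectors $w_i$}
Fix $\bj$, and let $\Pi^\perp$ project onto the orthogonal complement of $\Psi(\bj)$.
Let $v=\bigotimes_kv_k$ and $v'=\bigotimes_kv'_k$ have factors of norm at most $1$.
Write $v_k=x_k\psi_k(\bj)+u_k$ with $u_k\perp\psi_k(\bj)$, and likewise for $v'_k$.
Then
\begin{align*}
|\langle\Pi^\perp v,\Pi^\perp v'\rangle|
&=\Big|\prod_k\big(\bar x_kx_k'+\langle u_k,u_k'\rangle\big)-\prod_k\bar x_kx'_k\Big|\\
&\le\sum_k\|u_k\|\,\|u'_k\|,
\end{align*}
because every factor of both products has modulus at most $1$.

We apply this to $v=t(j_i,a)\Psi(\bj^{i,a})/\|t(j_i,a)\|$, for those $a$ with $t(j_i,a)\ne0$.
Here $\|u_k\|\le d_{k-i}$, where $d_l=0$ for $l<0$, $d_0=1$, and $d_l=\sqrt{2\xi_l}$ for $l>0$.
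Summing over $a$ and $a'$ gives
\[
|\langle w_i,w_{i'}\rangle|\le\theta^2\sum_kd_{k-i}\,d_{k-i'}.
\]
The Cauchy--Schwarz inequality on each dyadic interval $[L,2L)$ gives $\sum_{1\le l<n}\sqrt{\xi_l}\le\Xi_n$.
Therefore
\begin{equation}
\label{eq:w}
\Big\|\sum_iw_i\Big\|^2\le\sum_i\|w_i\|^2+n\theta^2\big((1+\sqrt2\,\Xi_n)^2-1\big).
\end{equation}

\paragraph{The scalars $m_i$}
Let $m_i^L$ be the conditional expectation of $m_i$ given the settings in the window $(i-L,i+L)$.
We claim that
\begin{equation}
\label{eq:window}
\|m_i-m_i^L\|_2\le4\theta\,\eta(L).
\end{equation}
Condition on the window, and let $\bj'$ be $\bj$ with all the other positions resampled.
It suffices to bound $\|m_i(\bj)-m_i(\bj')\|_2$.
We compare the factors of (\ref{eq:m}) one at a time.

By (\ref{eq:es}), the inner product changes by at most $2\sqrt{2\tau(L)}\,\|t(j_i,a)\|$ in the norm $\|\cdot\|_2$.
The factor with $k=i+l$ changes by at most $\xi_l$.
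If $l\ge L$, then $\xi_l\le\tau(L)$, so this is also at most $\sqrt{\xi_l\tau(L)}$.
If $l<L$, we use (\ref{eq:e}) and the triangle inequality:
\begin{multline*}
|e_{k,i,a}(\bj)-e_{k,i,a}(\bj')|\\
\le\sqrt{2\xi_l}\,\Big(\|\psi_k(\bj)-\psi_k(\bj')\|+\|\psi_k(\bj^{i,a})-\psi_k((\bj')^{i,a})\|\Big).
\end{multline*}
The window contains $(k-L,k]$, so (\ref{eq:es}) bounds the $\|\cdot\|_2$ norm of this by $4\sqrt{\xi_l\tau(L)}$.
The factors with $k>i$ lie in $[0,1]$, and the inner product has modulus at most $\|t(j_i,a)\|$.
Adding the changes and summing over $a$ proves (\ref{eq:window}).

Since $m_i^L=m_i$ for $L\ge n$, we have
\[
m_i=m_i^1+\sum_{L\in\{1,2,4,\dots\},\ L<n}(m_i^{2L}-m_i^L).
\]
The variables $m_i^1$ are independent, and $\Var m_i^1\le\Var m_i\le\theta^2$.
For fixed $L$, the differences $m_i^{2L}-m_i^L$ have mean zero and norm at most $4\theta\eta(L)$.
Two of them are independent when their indices differ by $4L$ or more.
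Hence their sum over $i$ has norm at most $\sqrt{8Ln}\cdot4\theta\eta(L)\le12\theta\sqrt{nL}\,\eta(L)$.
It follows that
\begin{align}
\Var\Big(\sum_im_i\Big)
&\le\Big(\Big(\sum_i\Var m_i\Big)^{1/2}+12\theta\sqrt n\,\Xi_n\Big)^2\nonumber\\
&\le\sum_i\Var m_i+n\theta^2(24\,\Xi_n+144\,\Xi_n^2).
\label{eq:mm}
\end{align}
Inserting (\ref{eq:w}) and (\ref{eq:mm}) into (\ref{eq:split}) proves (\ref{eq:var}). \qed

\paragraph{Proof of Corollary \ref{co:finite}}
For a fixed string $\bj^*$, define a truncated source $\tilde\Psi$ by
\[
\tilde\psi_k(\bj):=\psi_k(j^*_1,\dots,j^*_{k-L},j_{k-L+1},\dots,j_k).
\]
It satisfies (M1) and (M2).
The overlaps $\langle\psi_k(\bj),\tilde\psi_k(\bj)\rangle$ lie in $[-1,1]$.
If $\bj^*$ is drawn independently from $p$, then (\ref{eq:es}) shows that each has mean at least $1-\tau(L)$.
Hence some $\bj^*$ gives $\langle\Psi,\tilde\Psi\rangle\ge1-n\tau(L)$.
For this choice, the two source states differ by at most $2\sqrt{2n\tau(L)}\le\epsilon/n$ in trace norm.
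Replacing $\Psi$ by $\tilde\Psi$ thus changes $\mathcal D$ by at most $\epsilon$, and it changes $\frac n\beta\log\tr[\bar\sigma e^{\beta T}]$ by at most $2\theta$.

We can write $\tilde\Psi=U\Omega$, where $\Omega$ is a product over the rounds and $U=\prod_kU_k$.
The unitary $U_k$ prepares $\tilde\psi_k$ and is controlled by the settings in $(k-L,k]$.
These unitaries commute.
For an observable $O$ on $A_i$, the operator $U^\dagger OU$ therefore acts only on the rounds in $(i-L,i+L)$.
So two families of outcomes of the $T_i$ are independent if their index sets are at distance at least $2L$.

We use the following bound of F\'eray, M\'eliot and Nikeghbali~\cite[Chapter 9]{FMN16}.
If $n$ variables are bounded by $\theta$ and have a dependency graph of maximal degree less than $\Delta$, then the $d$-th cumulant of their sum has modulus at most $2^{d-1}d^{d-2}n\Delta^{d-1}\theta^d$.
Take $\Delta=4L$.
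Since $d^d\le e^dd!$ and $8e\beta\theta L\le1/2$, the cumulant series converges, and its terms of order $d\ge3$ sum to $O(n\beta^3\theta^3L^2)$.
The same holds for independent variables with the same marginals.
The first cumulants of the two sums agree, and Theorem~\ref{th:var} compares the second ones.
If $\tilde\sigma_i$ are the marginals of $\tilde\Psi$, we obtain
\begin{multline*}
\log\langle\tilde\Psi,e^{\beta K}\tilde\Psi\rangle
\le\sum_i\log\tr[\tilde\sigma_ie^{\beta T}]\\
+O\big(n\beta^2\theta^2\,\Xi_n(1+\Xi_n)+n\beta^3\theta^3L^2\big),
\end{multline*}
with universal constants.
By concavity of the logarithm, we may replace each $\tilde\sigma_i$ by their mean.
Theorem~\ref{th:main} now gives $\mathcal D\le\epsilon$ for the truncated source, and hence $\mathcal D\le2\epsilon$ for the true one. \qed

\section{Proof of Theorem \ref{th:power}}
\label{sec:p3}

\paragraph{Part (i)}
We have $\tau(L)=O(L^{1-\gamma})$.
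If $\gamma>2$, then $\sum_l\sqrt{\xi_l}<\infty$, so $\eta(L)=O(L^{(1-\gamma)/2})$ and $\Xi_n=O(1)$.

If $1<\gamma<2$, split the sum in $\eta(L)$ at $l_0=L^{(\gamma-1)/\gamma}$.
Since $\sqrt{\tau(L)}=O(l_0^{-\gamma/2})$,
\[
\eta(L)\le\sqrt{\tau(L)}\Big(1+\sum_{l\le l_0}\sqrt{\xi_l}\Big)+\sum_{l>l_0}\xi_l
=O(l_0^{1-\gamma})=O(L^{-\nu}).
\]
In this range $\nu<1/2$, so $\Xi_n=O(n^{1/2-\nu})$.
If $\gamma=2$, the same splitting gives $\eta(L)=O(L^{-1/2}\log2L)$ and $\Xi_n=O(\log^2n)$.

The pair $(\sigma,q)$ is the image of a full-rank state under a linear map.
It therefore lies in the relative interior of the set where $R$ is finite, and some certificate attains the supremum in (\ref{eq:dual}).
Accept when $F(\bc)\ge n\sum_cq(c)f(c)-\kappa\sqrt n$, with $\kappa$ large enough that the acceptance probability is at least $1-\epsilon$.
By Theorem~\ref{th:var} and Chebyshev's inequality, there is an
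\[
x=n\tr[\sigma T]+O\big(\sqrt n\,(1+\Xi_n)\big)
\]
with $P(K>x)\le\epsilon^2/16$ for all sources in the class.
Corollary~\ref{co:tail} with $r=\log(2/\epsilon)$ proves (i).

\paragraph{Part (ii): the source}
We first record a continuity property.
Let $\rho^0$ be a full-rank state that gives $(\sigma,q)$, and let $\Delta$ be a small Hermitian matrix with zero diagonal.
Then $\rho^0+\Delta\otimes I/\dim B$ is a state with marginal $\sigma+\Delta$.
Its statistics are still $q$, because the measurement is diagonal in the setting.
Thus $R(\sigma+\Delta,q)\le\log|S|$ for all small $\Delta$ of this form, and convexity gives
\begin{equation}
\label{eq:lip}
R(\sigma+\Delta,q)\le R+\kappa_1\max_{a,b}|\Delta_{ab}|
\end{equation}
for such $\Delta$.

Since $R>0$, there are at least two settings. Fix one of them.
Let $W(\bj)$ be the number of its occurrences in the first $n_1=\lfloor n/2\rfloor$ rounds, normalized to have mean $0$ and variance $1$.
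For a constant $z$ to be chosen below, define the switch
\[
u(\bj):=\min\{1,\max\{0,W(\bj)-z\}\}.
\]
A change of one setting changes $u$ by $O(n^{-1/2})$.
Put
\[
L:=\lfloor n^{(\gamma-1)/\gamma}\rfloor,\qquad
\omega:=\omega_0\,n^{(1-\gamma)/2},\qquad
w:=L\omega^2\asymp n^{-\nu},
\]
where $\omega_0>0$ is a small constant.
Divide the rounds after $n_1$ into consecutive blocks $I_1,\dots,I_M$ of length $L$, leaving fewer than $L$ rounds over.
For $k\in I_{t+1}$ with $1\le t<M$, let
\[
\chi_k(\bj):=\cos\big(\omega u(\bj)\big)\,|\emptyset\rangle+\sin\big(\omega u(\bj)\big)\,|\bj_{I_t}\rangle,
\]
where $|\emptyset\rangle$ and the vectors labeled by strings are orthonormal.
For all other $k$, let $\chi_k=|\emptyset\rangle$.
The source is $\psi_k(\bj)=\phi_{j_k}\otimes\chi_k(\bj)$, with unit vectors $\phi_a$ still to be chosen.

Condition (M1) is clear.
A change of a setting in $I_t$ acts only at lags below $2L$, with overlap at least $1-\omega^2$.
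A change among the first $n_1$ settings acts at lags below $n$, with overlap at least $1-O(\omega^2/n)$.
We have $\xi_{2L}\ge\xi_1n^{1-\gamma}/4$ and $\xi_n=\xi_1n^{-\gamma}$.
Hence (M2) holds when $\omega_0$ is small enough.

The mean marginal has the entries $\sqrt{p_ap_b}\,\langle\phi_b,\phi_a\rangle\,g_{ab}$, where
\[
g_{ab}:=\frac1n\sum_{i=1}^n\E\prod_k\big\langle\chi_k(\bj^{i,b}),\chi_k(\bj^{i,a})\big\rangle .
\]
The matrix $g$ is real and symmetric, with $g_{aa}=1$.
For $i\le n_1$, the product is at least $1-O(\omega^2)=1-o(w)$.
For $i>n_1$, it is at least $\cos^{2L}(\omega u)\ge1-wu^2$.
Let $G$ be a standard normal variable.
The central limit theorem gives
\[
0\le1-g_{ab}\le w\,\big(P(G>z)+o(1)\big).
\]
The matrix $\sigma$ is positive definite, so $\sigma'_{ab}:=\sigma_{ab}/g_{ab}$ is positive definite for large $n$.
We can therefore choose the $\phi_a$ with $\sqrt{p_ap_b}\,\langle\phi_b,\phi_a\rangle=\sigma'_{ab}$.
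The mean marginal of the source is then exactly $\sigma$.
By (\ref{eq:lip}), we can fix $z$ so large that, for all large $n$,
\begin{equation}
\label{eq:Rprime}
R':=R(\sigma',q)\le R\,(1+w/8).
\end{equation}
Put $\pi_0:=P(G>z+1)$, so that $P(u=1)\to\pi_0>0$.

\paragraph{Part (ii): the attack}
Take a one-round state that attains $R(\sigma',q)$.
Its marginal is $\sigma'$, so it is obtained from $\sum_a\sqrt{p_a}\,|a\rangle\otimes\phi_a$ by a channel acting on the pulse.
Eve applies this channel to the factor $\phi_{j_k}$ of every pulse.
The announcements then have the distribution $q^{\otimes n}$.
She also measures every $\chi_k$ in the basis used in its definition.
When an outcome reveals the settings of a block, she learns its raw key symbols once $\bc$ is announced.

Consider first the modified experiment in which $u$ is replaced by the constant $1$.
Here each of $M-1$ blocks is revealed with probability $1-\cos^{2L}\omega=(1+o(1))w$.
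These events are independent of each other and of the settings.
We have $Mw\asymp n^{2-\gamma}\to\infty$ and $ML\sim n/2$.
Hence at least $nw/4$ rounds are revealed, with probability tending to $1$.
Given the revealed data, the other rounds are independent copies of a state with $H(S|CE)=R'$.

We now use data compression with quantum side information~\cite{RR12}, combined with the asymptotic equipartition property~\cite{TCR09}.
For $\delta>0$ and $m$ copies of a state on $SE'$ with $S$ classical, there is a message computed from $\bs$, with at most $\exp(mH(S|E')+\kappa\sqrt m)$ values, from which a measurement of the $m$ copies of $E'$ recovers $\bs$ with probability at least $1-\delta$.
The constant $\kappa$ depends only on $\delta$ and $|S|$.
We apply this to the unrevealed rounds, with $E'=CE$ and $\delta=\pi_0/4$.

For each string $\bs$, let $\Pi_{\bs}$ be the operator for the event that the decoder, given the message computed from the unrevealed part of $\bs$, returns that part.
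Set $\Pi_{\bs}=0$ if $\bs$ disagrees with the revealed symbols, or if fewer than $nw/4$ rounds are revealed.
These operators act on Eve's information, and we can take them diagonal in its classical part.
They satisfy $0\le\Pi_{\bs}\le I$.
The operators with the same message sum to at most $I$.
By (\ref{eq:Rprime}), therefore,
\begin{equation}
\label{eq:Gamma}
\sum_{\bs}\Pi_{\bs}\le\Gamma I,\qquad
\log\Gamma:=n(1-w/4)R'+\kappa\sqrt n\le nR-\frac{nRw}8+\kappa\sqrt n .
\end{equation}
In the modified experiment, the test $\Pi_{\bs}$ for the true $\bs$ passes with probability at least $1-\pi_0/4-o(1)$.
The true and the modified experiments coincide on the event $u(\bj)=1$.
In the true experiment, the protocol therefore accepts and the test passes with probability at least $3\pi_0/4-\epsilon-o(1)$.

It remains to turn this into a test on the final key.
Fix the public randomness and an accepted $\bc$.
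For each key value $y$, let $Q_y$ be the sum of $\Pi_{\bs}$ over the strings mapped to $y$.
When the key is $y$, apply the test $Q_y(Q_y+I)^{-1}$ to Eve's information.
The function $x/(x+1)$ is operator monotone, so for each $\bs$ mapped to $y$,
\[
\tfrac12\Pi_{\bs}\le Q_y(Q_y+I)^{-1}\le Q_y .
\]
The real key thus passes with probability at least $\frac12(3\pi_0/4-\epsilon)-o(1)$.
An independent uniform key passes with probability at most $\Gamma e^{-\ell}$.
The difference is at most $\mathcal D\le\epsilon$.
For $\epsilon\le\epsilon_0:=\pi_0/8$ and large $n$, this forces $\Gamma e^{-\ell}\ge\pi_0/8$.
Since $nw\asymp n^{1-\nu}$ and $\nu<1/2$, part (ii) follows from (\ref{eq:Gamma}). \qed

\section{Comparison}
\label{sec:comp}
If $S$ is trivial, $N$ is the trace, and (\ref{eq:main}) says that $\E e^{\beta F}\le\E e^{\beta K}$.
This is a concentration inequality for measurement outcomes, and it can be used for phase errors in the place where Kato's inequality is used now.
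In this case it is elementary, since (\ref{eq:one}) is an operator inequality and tensor powers preserve the order of positive operators.
Operator inequalities with a term on Alice's side appear in the phase-error method of Zhou, Sasaki and Koashi~\cite{ZSK22}.
Weighting R\'enyi entropies by a function of the announcements goes back to Zhang, Fu and Knill~\cite{ZFK20}.
For a product source, Theorem~\ref{th:main} gives the bounds of~\cite{FKRV25,AT25}, and its proof rests on their additivity theorem.
Our contribution is its use for correlated sources, together with Theorems~\ref{th:var} and~\ref{th:power}.

The closest general results for correlated sources are~\cite{CPTC26} and~\cite{TA26}.
In the phase-error framework of~\cite{CPTC26}, the effective block size is $n/(l_c+1)$, which gives a loss of order $\sqrt{nl_c}$.
The entropy accumulation method of~\cite{TA26} also multiplies the $\sqrt n$ term by a factor that grows with the correlation length.
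The bound on the truncation error used in~\cite{CPTC26} is $\sqrt n\sum_{l>l_c}\sqrt{\xi_l}$.
For a power law it can be made small with $l_c=o(n)$ only if $\gamma>3$.
The table shows the resulting orders of the loss at fixed $\epsilon$, omitting factors logarithmic in $l_c$ from the middle column.

\begin{center}
\begin{tabular}{lll}
\hline
decay of $\xi_l$&splitting and truncation&this paper\\
\hline
exponential&$\sqrt{n\log n}$&$\sqrt n$\\
$l^{-\gamma}$, $\gamma>3$&$n^{1/2+1/(2\gamma-4)}$&$\sqrt n$\\
$l^{-\gamma}$, $2<\gamma\le3$&no $o(n)$ bound&$\sqrt n$\\
$l^{-\gamma}$, $1<\gamma<2$&no $o(n)$ bound&$n^{1-(\gamma-1)^2/\gamma}$, optimal\\
\hline
\end{tabular}
\end{center}

The question on slow decay in~\cite{CPTC26} is raised in the discussion of a linear modulator.
Its pulses are $\cos\vartheta_k|0\rangle+\sin\vartheta_k|1\rangle$, with $\vartheta_k=\hat\vartheta_{j_k}+\sum_l\delta^{(l)}_{j_{k-l}}$ and $|\delta_a^{(l)}-\delta_b^{(l)}|^2\le\xi_l$.
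This source satisfies (M1) and (M2) as it stands.
If $\sum_l\xi_l<\infty$, its mean marginal tends to the matrix with entries
\[
\sqrt{p_ap_b}\,\cos(\hat\vartheta_a-\hat\vartheta_b)\prod_{l\ge1}\cos\big(\delta_a^{(l)}-\delta_b^{(l)}\big).
\]
By Corollary~\ref{co:threshold}, the source attains the memoryless rate of this matrix for every square-summable impulse response.

The splitting methods take the worst case over the states of one round conditioned on the other settings.
Our marginal is the average of these states, so it lies in any convex set that contains them.
Those methods can, however, choose the phases of the pulses separately for each history, whereas we fix one convention.
We therefore do not claim that our first-order rate is the larger one for every source.

Splitting has been avoided before in special cases.
Ref.~\cite{CPMTC26} does so for decoy-state BB84 with a correlated bit-and-basis encoder, and Ref.~\cite{MD24} for BB84 with an added test of the source.
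Ref.~\cite{ZL26} treats sources whose correlations are confined to independent blocks.
Our results apply to general protocols and need neither a change of the protocol nor independent blocks.

\section{Discussion and Conclusion}
\label{sec:disc}
A security proof needs much less than independence from the source.
It needs a tail bound for one sum of commuting observables, which is selected by a prediction as in Kato's inequality.
Every ergodic source therefore attains the memoryless rate of its marginal.
Memory of unlimited range can be tolerated when the influences are summable, and for power laws with $1<\gamma<2$ the order of its cost is now known.

One difference from Kato's setting should be kept in mind.
In a prepare-and-measure protocol, $K$ is not observed.
The inequality is valid whatever the source is, but a claim of security still needs trusted bounds on the marginal and on the influences.
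We have also assumed memoryless measurements, with announcements made after all the pulses have arrived.
The constant $\theta$ can be large when the marginal is nearly singular or the settings are highly biased.
For numerical key rates, which we have not computed, it will be better to evaluate $\Var K$ from the two-round marginals of a given source model.

Two problems are left.
The first is to find the exact order at $\gamma=2$ and the best dependence on $\epsilon$ under slow decay, where our constants are polynomial in $1/\epsilon$.
The second is to find the optimal rate of an individual correlated source.
It can exceed the rate of its one-round marginal, and Theorem~\ref{th:main} applied to blocks of rounds gives a sequence of lower bounds for it.

\end{document}
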